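# An Incremental Off-policy Search for the True Optimum Using a Single Sample Path, with an Optimal Tradeoff between Memory and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study policy search in a finite Markov decision process when the only information is one sample path of a behaviour policy. The objective is the stationary expectation of a non-convex function of the projected value function. Joseph and Bhatnagar gave an algorithm which stores the path and, under smoothness and stability hypotheses, converges to a maximizer of a surrogate objective. That point can be the worst policy for the true objective. We give an algorithm which reads the path once, keeps a number of registers independent of the numbers of states and actions, and converges almost surely to a global maximizer of the true objective. The performance function need only be continuous. We then determine the price of a small memory. For analytic performance functions, a fixed number of policy parameters and well-conditioned problems, an $\epsilon$-optimal policy can be found with $M$ bits from
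$$\widetilde O\Big(t_{\rm hit}+\frac{\kappa}{\epsilon^2}+\frac{t_{\rm hit}}{M\epsilon^2}\Big)$$
transitions. Here $t_{\rm hit}$ is the hitting time of the behaviour chain and $\kappa$ is the concentrability coefficient. We prove that all three terms are necessary, up to logarithmic factors, for every one-pass algorithm.

## 1 Summary of Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The all-ones vector is $\mathbf 1$, and $I_E$ is the indicator of an event $E$. A *sign* is a variable with values in $\{\pm1\}$. Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy $\mathrm{KL}$ are in nats. The letter $c$ denotes a sufficiently large absolute constant, which may differ between occurrences.

## 2 Introduction and Preliminaries

A finite Markov decision process (MDP) has a state space $\mathbb S$, an action space $\mathbb A$, a transition kernel $P(s,a,s')$ and a reward function $R(s,a,s')$. We consider the soft-max policies
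$$\pi_w(a|s)\propto\exp\big(w^\top\psi(s,a)\big),\qquad w\in\mathbb R^{k_2},$$
with the temperature absorbed into the policy features $\psi$. Let $P_w$ be the transition matrix under $\pi_w$, let $\nu_w$ be its stationary distribution, and let $R^w$ be the vector of expected rewards. For a discount factor $\gamma\in(0,1)$, the value function is $V^w=(I-\gamma P_w)^{-1}R^w$.

### 2.1 Linear Function Approximation

Each state has a vector of prediction features $\phi(s)\in\mathbb R^{k_1}$. After rescaling, $\|\phi(s)\|\le1$. The projection of $V^w$ onto the span of the features in $L^2(\nu_w)$ is $h_{w|w}(s)=\phi(s)^\top x_w$, where
$$G_wx_w=b_w,\qquad G_w=\sum_s\nu_w(s)\phi(s)\phi(s)^\top,\qquad b_w=\sum_s\nu_w(s)V^w(s)\phi(s).$$

### 2.2 The Control Problem of Interest

Let $L(s,\cdot):\mathbb R\to\mathbb R$ be a continuous performance function for each $s$. As in the algorithm and the main theorem of Joseph and Bhatnagar [1], it acts state by state. Put
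$$F(w,x)=\sum_s\nu_w(s)L\big(s,\phi(s)^\top x\big),\qquad J(w)=F(w,x_w).$$

**Problem Statement:** Find $w^*\in\mathbb W$ with $J(w^*)=J^*:=\max_{w\in\mathbb W}J(w)$.

We use the four standing assumptions of [1].

⊛ **Assumption (A1)** *The $k_1$ prediction features are linearly independent.*

⊛ **Assumption (A2)** *For every $w\in\mathbb R^{k_2}$, the chain $P_w$ is irreducible and aperiodic.*

⊛ **Assumption (A3)** *The set $\mathbb W\subset\mathbb R^{k_2}$ is compact.*

⊛ **Assumption (A4)** *The data are one path of a stationary policy $\pi_b$ with $\pi_b(a|s)>0$ for all $s,a$.*

An algorithm knows $\phi,\psi,\gamma,L$ and $\mathbb W$. It need not know $P$, $R$ or $\pi_b$. It reads the transitions $(s_t,a_t,r_t,s_{t+1})$ once, in order. Its *memory* is everything it carries from one transition to the next, stored data included.

Fix a cube $\mathbb B\supseteq\mathbb W$. Cut it into equal cells of side at most $\Delta$, and let $\mathbb W_\Delta$ contain one point of $\mathbb W$ from each cell that meets $\mathbb W$. We assume that these points can be listed by index.

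Two numbers describe the quality of the data. The *hitting time* $t_{\rm hit}$ is the largest, over initial states and state-action pairs $\xi$, of the expected number of behaviour transitions up to and including the first with pair $\xi$. Let $\mu$ be the stationary distribution of the behaviour pairs, and let $\nu_0$ be any distribution on $\mathbb S$ from which the algorithm can sample. A point mass is allowed. The *concentrability coefficient* (cf. [2]) is
$$\kappa=\sup_{w\in\mathbb B,\ t\ge0}\ \max_{s,a}\ \frac{(\nu_0^\top P_w^t)(s)\,\pi_w(a|s)}{\mu(s,a)}.$$
The mean return time to $\xi$ is $1/\mu(\xi)$, so $\kappa\le1/\min_\xi\mu(\xi)\le t_{\rm hit}$.

### 2.3 Motivation

The main result of [1], Theorem 3 there, concerns the surrogate
$$J_b(w)=\sum_s\nu_b(s)L\big(s,\phi(s)^\top x_{w|w_b}\big).$$
Here $\nu_b$ is the stationary state distribution of the behaviour policy, and $x_{w|w_b}$ is the limit of off-policy LSTD($\lambda$). The theorem states that a cross entropy recursion converges almost surely to the point mass at a maximizer of $J_b$. It assumes that $J_b\in\mathcal C^2$ and that the iterates stay in a compact set, and its proof also assumes a suitable Lyapunov function. The path is stored and reread, and no rate is given. The gap between $J_b$ and $J$ is described there as unavoidable without a generative model. This gap can reverse the order of all policies.

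**Example 1.** Let $\mathbb S=\mathbb A=\{0,1\}$, and let action $a$ lead to state $a$. Take $R(s,a,s')=s-\beta a$ with $\gamma<\beta<1$, and $\psi(s,a)=a$. Use one feature per state and $L(s,y)=y$, so that both the projection and LSTD($\lambda$) return $V^w$. With $p=\pi_w(1|s)$ we have $V^w(s)=s-p(\beta-\gamma)/(1-\gamma)$. Hence
$$J(w)=\frac{1-\beta}{1-\gamma}\,p,\qquad J_b(w)=\nu_b(1)-\frac{\beta-\gamma}{1-\gamma}\,p .$$
For every behaviour policy, the maximizer of $J_b$ is the minimizer of $J$.

There are three established ways of correcting the state distribution.

The first estimates a ratio of occupancy distributions [3,4]. Even the recent method of van der Laan and Kallus [5], which needs no completeness condition, requires the ratio to lie in or near a given function class.

The second multiplies importance weights over a window. Hu and Wager [6] show that this evaluates one policy from $O(\epsilon^{-2-t_0\zeta})$ transitions, where $t_0$ is a mixing time and $e^\zeta$ bounds the action ratios. This exponent is optimal for partially observed problems. The bound does not depend on $|\mathbb S|$, and can be the better one when $t_0\zeta$ is small.

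The third uses the Markov property to recombine observed transitions. Fonteneau et al. [7] and Mandel et al. [8] assemble artificial trajectories from a stored data set. Lee, Ryu and Aggarwal [9] obtain $\epsilon^{-2}$ rates from a single path for average-reward control, using tables indexed by all state-action pairs. These methods have a memory that grows with the data or with the state space.

**Goal of the Paper:** *To maximize $J$ itself in one pass with a small memory, and to determine how many transitions a given memory requires.*

We prove three results.

1. Under (A1)–(A4) alone, $O(k_1^2+k_2)$ registers suffice for almost sure convergence to a maximizer of $J$ (Theorem 1).
2. For analytic $L$, and every memory size above a threshold, an $\epsilon$-optimal policy is found within the bound displayed in the abstract. For Lipschitz $L$, the first two terms of that bound are attained with $\widetilde O(\epsilon^{-2})$ bits (Theorem 2).
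3. No one-pass algorithm improves on that bound by more than logarithmic factors (Theorem 3).

To our knowledge, no matching upper and lower bounds on memory and samples were known for off-policy search over a parametric policy class.

Several ingredients are borrowed. Our simulator is a streaming form of the queue evaluator of [8]. Walkers that wait for a suitable edge are familiar from graph streams [10,11]. The lower bound rests on a communication inequality of Hadar, Liu, Polyanskiy and Shayevitz [12], which builds on [13]. Inspecting the memory only at the ends of blocks is a standard device for streams of random samples; see, for example, [14]. The new parts are the bound on the time taken by parallel walkers, the search procedures built on them, and the hard family of MDPs with its analysis.

## 3 Proposed Algorithm

We first turn the behaviour path into exact on-policy trajectories. We then estimate $J$ from these trajectories, and finally search over $\mathbb W$.

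### 3.1 On-policy Trajectories from the Behaviour Path

A *batch* under $\pi_w$ consists of $m$ *walkers*, started at independent draws from $\nu_0$. It proceeds in *rounds*.

At the start of a round, walker $i$, in state $z_i$, draws $a_i\sim\pi_w(\cdot|z_i)$ and posts the request $\xi_i=(z_i,a_i)$. Transitions are then read from the path. A transition whose pair equals an unserved request is given to the first such walker, which collects the reward and moves to the observed next state. Any other transition is discarded. The round ends when all the requests have been served.

**Lemma 1.** *Every round ends almost surely. Conditionally on the history before a batch, its walkers follow independent trajectories of the MDP under $\pi_w$, started from $\nu_0$.*

*Proof.* By (A2) and (A4), every pair occurs infinitely often, so each round ends. Condition on the history and on the requests of a round. Let $z_i'$ be the state given to walker $i$, and fix functions $f_i:\mathbb S\to[0,1]$. After each transition of the round, form the product
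$$\prod_{i\text{ served}}f_i(z_i')\prod_{i\text{ unserved}}\ \sum_{s'}P(\xi_i,s')f_i(s').$$
The recipient of transition $t$ is determined by $(s_t,a_t)$ and the past, before $s_{t+1}$ is drawn, and there is at most one recipient. The product is therefore a bounded martingale. Its expectation at the end of the round shows that the $z_i'$ are independent with laws $P(\xi_i,\cdot)$. Induction over the rounds completes the proof. ∎

Each round waits for its slowest walker. The next lemma shows that the hitting time is nevertheless paid essentially once per round, and not once per walker.

**Lemma 2.** *Consider a fixed schedule of batches, with policies in $\mathbb B$ and $n_r$ rounds in total. With probability at least $1-\delta$, it reads at most*
$$n_r\big(4\kappa m+2t_{\rm hit}\ln(2m/\delta)\big)$$
*transitions.*

*Proof.* Put $\alpha=1/(2t_{\rm hit})$. Fix a pair $\xi$, and let $T$ be the number of transitions up to and including its first occurrence. We use the argument behind Kac's moment formula. Let $B_k=\max_s\mathbb E_se^{\alpha(T\wedge k)}$. Telescoping gives
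$$e^{\alpha(T\wedge k)}\le1+\alpha\sum_{t=0}^{T-1}e^{\alpha((T-t)\wedge k)}.$$
By the Markov property, $\mathbb E_se^{\alpha(T\wedge k)}\le1+\alpha B_k\mathbb E_sT$. Thus $B_k\le1+B_k/2$, so $B_k\le2$. Letting $k\to\infty$, we get
$$\mathbb E_se^{\alpha T}\le1+2\alpha\,\mathbb E_sT\le2.$$
The gaps between later occurrences of $\xi$ are independent. Each is distributed as $T$ with initial state drawn from $P(\xi,\cdot)$, and has mean $1/\mu(\xi)$. Its exponential moment is therefore at most $e^{u_\xi}$, where $u_\xi=2\alpha/\mu(\xi)\le1$.

Now consider a round of duration $T'$, in which $n_\xi$ walkers request $\xi$. The duration is the maximum, over requested pairs, of the time until $\xi$ has occurred $n_\xi$ times. Given the history and the requests, the conditional expectation of $e^{\alpha T'}$ is thus at most $\sum_\xi2n_\xi e^{u_\xi(n_\xi-1)}$.

By Lemma 1, $n_\xi$ is binomial with parameters $m$ and $p_\xi\le\kappa\mu(\xi)$. Also $p_\xi(e^{u_\xi}-1)\le2p_\xi u_\xi\le4\alpha\kappa$. Hence
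$$\mathbb Ee^{\alpha T'}\le2\sum_\xi mp_\xi\big(1+p_\xi(e^{u_\xi}-1)\big)^{m-1}\le2m\,e^{4\alpha\kappa m}.$$
By convexity, the same bound holds for the average duration of the $n_r$ rounds. Markov's inequality gives the claim. ∎

### 3.2 Estimation of the Objective Function

Let $\Gamma\ge2$ be an upper bound on $k_1$, $k_2$, $\max|R|$, $(1-\gamma)^{-1}$, $\max_{s,a}\|\psi(s,a)\|_1$ and the side of $\mathbb B$, which also satisfies
$$\|G_w^{-1}\|\le\Gamma,\qquad\|P_w^t-\mathbf 1\nu_w^\top\|_\infty\le\Gamma e^{-t/\Gamma}\qquad(w\in\mathbb B,\ t\ge0).\tag{1}$$
Such a number always exists. All the $P_w$ have the same zero pattern, so some fixed power of $P_w$ has entries bounded below uniformly on $\mathbb B$. This gives uniform mixing and a uniform lower bound on $\nu_w$, and then (A1) bounds $\|G_w^{-1}\|$. On $\mathbb B$ we have $\|V^w\|_\infty\le\Gamma^2$ and $\|x_w\|\le\Gamma^3$.

We shall use a standard perturbation bound. If $Ax=b$ and $\|A^{-1}\|\|A'-A\|\le\frac12$ in an operator norm, then $A'x'=b'$ has a unique solution, and
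$$\|x'-x\|\le2\|A^{-1}\|\big(\|b'-b\|+\|A'-A\|\,\|x\|\big).\tag{2}$$

**Lemma 3.** *There is an absolute constant $c_0$ with the following property. Put $\varrho=\Gamma^{-c_0-2}$, and let $\mathbb B_\varrho\subset\mathbb C^{k_2}$ be the set of points at sup-distance less than $\varrho$ from $\mathbb B$. Then $\nu_w$ and $x_w$ extend holomorphically to $\mathbb B_\varrho$. For $w\in\mathbb B$ and $\|\zeta-w\|_\infty<\varrho$,*
$$\|\nu_\zeta-\nu_w\|_1+\|x_\zeta-x_w\|\le\Gamma^{c_0}\|\zeta-w\|_\infty\le\Gamma^{-2}.$$

*Proof.* Let $\eta=\|\zeta-w\|_\infty\le1/(4\Gamma)$, and define $\pi_\zeta$ by the soft-max formula. Then
$$\frac{\pi_\zeta(a|s)}{\pi_w(a|s)}=\frac{e^{u_a}}{\sum_{a'}\pi_w(a'|s)e^{u_{a'}}},\qquad|u_a|\le\Gamma\eta.$$
The numerator and denominator are within $2\Gamma\eta\le\frac12$ of $1$, so the ratio is within $8\Gamma\eta$ of $1$. Therefore $\|P_\zeta-P_w\|_\infty\le8\Gamma\eta$ and $\|R^\zeta-R^w\|_\infty\le8\Gamma^2\eta$.

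Let $Z=\sum_{t\ge0}(P_w^t-\mathbf 1\nu_w^\top)$. Then $(I-P_w)Z=I-\mathbf 1\nu_w^\top$, and $\|Z\|_\infty\le2\Gamma^2$ by (1). For real $\zeta$, multiplying $\nu_\zeta^\top(I-P_w)=\nu_\zeta^\top(P_\zeta-P_w)$ by $Z$ gives the first of the systems
$$\nu_\zeta^\top\big(I-(P_\zeta-P_w)Z\big)=\nu_w^\top,\qquad(I-\gamma P_\zeta)V^\zeta=R^\zeta,\qquad G_\zeta x_\zeta=b_\zeta.$$
We use these systems as definitions for complex $\zeta$. At $\zeta=w$, their matrices have inverses of norms at most $1$, $\Gamma$ and $\Gamma$. Moreover,
$$\|G_\zeta-G_w\|\le\|\nu_\zeta-\nu_w\|_1,\qquad\|b_\zeta-b_w\|\le\|\nu_\zeta-\nu_w\|_1\|V^\zeta\|_\infty+\|V^\zeta-V^w\|_\infty.$$
Apply (2) to the three systems in turn. For $\eta<\Gamma^{-c}$, each has a holomorphic solution which differs from its value at $w$ by at most $\Gamma^c\eta$. Extensions around different centres agree at real points, and so agree wherever both are defined. ∎

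> **Algorithm 1: Predict$(w,K,H)$**, with $K$ a multiple of $m$.
> 1. Run $K/m$ batches of $2H$ rounds. For each walker, let $z$ be its state after $H$ rounds, and let $g$ be the discounted sum of its next $H$ rewards. Accumulate the averages $\hat G$ of $\phi(z)\phi(z)^\top$ and $\hat b$ of $g\,\phi(z)$.
> 2. Set $\hat x=\hat G^{-1}\hat b$, or $\hat x=0$ if $\hat G$ is singular.
> 3. Run $K/m$ new batches of $H$ rounds, with final states $z_1,\dots,z_K$. Accumulate and return $\hat J=\hat F(\hat x)$, where $\hat F(x)=K^{-1}\sum_kL(z_k,\phi(z_k)^\top x)$.

The procedure uses $3HK/m$ rounds and $O(m+k_1^2+k_2)$ registers. A register holds a state, an action, a counter or a real number.

**Lemma 4.** *Let $w\in\mathbb B$ and $\eta,\delta\in(0,1)$. Suppose that $H\ge c\Gamma\ln(\Gamma/\eta)$ and $K\ge\Gamma^c\eta^{-2}\ln(2/\delta)$. Each of the following holds with probability at least $1-\delta$.*

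*(a) $\|\hat x-x_w\|\le\eta$.*

*(b) For a fixed $x$, or for $x=\hat x$,*
$$|\hat F(x)-F(w,x)|\le\eta\big(1+\max_s|L(s,\phi(s)^\top x)|\big).$$

*Both statements remain true if all stored summands, and the entries of $\hat x$, are rounded to multiples of $\eta\Gamma^{-c}/H$.*

*Proof.* By Lemma 1, the $K$ pairs $(z,g)$ are independent. The law of $z$ is within $\Gamma e^{-H/\Gamma}$ of $\nu_w$ in $\ell_1$. Also $|g|\le\Gamma^2$ and $|\mathbb E[g|z]-V^w(z)|\le\Gamma^2e^{-H/\Gamma}$. The biases of $\hat G$ and $\hat b$ are thus at most $2\Gamma^3e^{-H/\Gamma}$.

Apply Hoeffding's inequality to their $k_1^2+k_1$ entries. With probability at least $1-\delta$, both $\|\hat G-G_w\|$ and $\|\hat b-b_w\|$ are at most $\eta/(8\Gamma^4)$. By (2), $\|\hat x-x_w\|\le\eta/2$.

The states $z_k$ are independent of each other and of $\hat x$. Conditionally on $\hat x$, the same bias bound and Hoeffding's inequality give (b), with $\eta/2$ in place of $\eta$.

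Rounding changes each $g$ by at most $\eta\Gamma^{-c}$, and each entry of the averages by at most twice that. By (2), its effect fits within the remaining $\eta/2$. ∎

### 3.3 The Search Procedures

The first procedure needs no knowledge of $\Gamma$. Choose integers $q_j\ge j^2$ such that
$$|L(s,y)-L(s,y')|\le j^{-2}\quad\text{whenever } |y|,|y'|\le j\text{ and }|y-y'|\le j/q_j.\tag{3}$$
This is possible by uniform continuity, and the choice depends only on $L$.

> **Algorithm 2.** Set $m=1$, and draw a standard Gaussian vector $\omega\in\mathbb R^{k_2}$. For $j=1,2,\dots$:
> 1. For each $v\in\mathbb W_{1/q_j}$ in turn, compute $\hat J_v=\mathrm{Predict}(v,q_j^3,q_j)$.
> 2. Keep only the point with the largest value of $\hat J_v+\omega^\top v/j$ so far, and output it as $w_j$ at the end of the list.

The linear term selects one maximizer when $J$ has several.

Evaluating every point of a fine net would cost a factor $\epsilon^{-k_2}$ in samples. The second procedure avoids this by interpolation. It needs the first, or both, of the following conditions.

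⊛ **Assumption (A5)** *For all $s$ and $w\in\mathbb B$, the function $L(s,\cdot)$ is $\Gamma$-Lipschitz and bounded by $\Gamma$ on the interval of radius $1/\Gamma$ about $h_{w|w}(s)$.*

⊛ **Assumption (A6)** *It also extends holomorphically, with the same bound, to the complex disc of that radius.*

For large enough $\Gamma$, every locally Lipschitz $L$ satisfies (A5), and every real-analytic $L$ satisfies both. This covers the linear and quadratic performance functions in the experiments of [1].

Given $\epsilon\in(0,\frac12]$, set
$$D=\lceil\Gamma^c\ln(1/\epsilon)\rceil,\qquad\Lambda=(D+1)^{k_2},\qquad\eta=\frac{\epsilon}{20\Gamma\Lambda^2},\qquad\Delta=\frac{\epsilon\varrho}2.\tag{4}$$
Let $\mathcal V$ be the product grid on $\mathbb B$ with $D+1$ Chebyshev points on each edge. It has $\Lambda$ nodes. Let $\lambda_v$, $v\in\mathcal V$, be its Lagrange polynomials.

**Lemma 5.** *For $w\in\mathbb B$ we have $\sum_v|\lambda_v(w)|\le\Lambda$. If $f$ is holomorphic on $\mathbb B_\varrho$ and $|f|\le2\Gamma^3$ there, then $|f(w)-\sum_v\lambda_v(w)f(v)|\le\eta$.*

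*Proof.* We use two facts about interpolation of degree $D$ at the Chebyshev points of $[-1,1]$ [15, Theorems 15.2 and 8.2]. The Lebesgue constant is at most $1+\frac2\pi\ln(D+1)\le D+1$. If a function is holomorphic and bounded by $B$ in the Bernstein ellipse with parameter $\rho>1$, then the interpolation error is at most $4B\rho^{-D}/(\rho-1)$.

The first fact gives the first claim. The ellipse lies within $\rho-1$ of $[-1,1]$, so after rescaling an edge of $\mathbb B$ we may take $\rho=1+\varrho/\Gamma$. Let $\mathcal I_i$ denote interpolation in coordinate $i$. Then
$$f-\mathcal I_1\cdots\mathcal I_{k_2}f=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(f-\mathcal I_if).$$
The error is therefore at most $8k_2\Lambda\Gamma^4\varrho^{-1}\rho^{-D}$. Since $\ln\rho\ge\Gamma^{-c_0-4}$ and $\ln\Lambda\le\Gamma\ln(D+1)$, this is at most $\eta$ when the constant in (4) is large enough. ∎

> **Algorithm 3.** The inputs are $\epsilon,\delta,\Gamma$ and, in version (i), $m$.
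> 1. Let $H$ and $K_0$ be the least integers allowed by Lemma 4 for accuracy $\eta$ and failure probability $\delta'=\delta/(2\Lambda(|\mathbb W_\Delta|+2))$. Use $m'=\min(m,K_0)$ walkers in version (i), and $m'=K_0$ in version (ii). Round $K_0$ up to a multiple $K$ of $m'$.
> 2. Run Predict$(v,K,H)$ at each node $v\in\mathcal V$.
> 3. *Version (i):* store the values $\hat J_v$, and set $\tilde J(w)=\sum_v\lambda_v(w)\hat J_v$.
>
>    *Version (ii):* store $\hat x_v$ and the states $z_1,\dots,z_K$ which define $\hat F_v$. Set $\tilde x(w)=\sum_v\lambda_v(w)\hat x_v$ and $\tilde J(w)=\sum_v\lambda_v(w)\hat F_v(\tilde x(w))$.
> 4. Return a maximizer $\hat w$ of $\tilde J$ over $\mathbb W_\Delta$.

### 3.4 Convergence Analysis

We now state the counterpart of [1, Theorem 3]. It has the true objective in place of the surrogate, and it needs no smoothness, stability or Lyapunov hypothesis.

**Theorem 1.** *Let (A1)–(A4) hold, and let $L$ be continuous. Algorithm 2 reads the path once and uses $O(k_1^2+k_2)$ registers. With probability one, its outputs converge to a point $w^*\in\arg\max_{w\in\mathbb W}J(w)$.*

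*Proof.* By Lemma 3, $J$ is continuous, so its set of maximizers $\mathbb W^*$ is compact. The convex function $\omega\mapsto\max_{w\in\mathbb W^*}\omega^\top w$ is differentiable almost everywhere, and every point attaining this maximum is a subgradient. Hence, almost surely, the maximum is attained at a unique point $w^*$.

Apply Lemma 4 in epoch $j$, for large $j$, with accuracy $1/q_j$ and failure probability $2\exp(-q_j/\Gamma^c)$. The net has at most $\lceil\Gamma q_j\rceil^{k_2}$ points. Since $q_j\ge j^2$, the failure probabilities are summable over all points and epochs. By the Borel–Cantelli lemma, almost surely (a) and (b) hold at every point of the net for all large $j$.

Once $j\ge\Gamma^3+1$, these bounds and (3) give
$$\max_{v\in\mathbb W_{1/q_j}}|\hat J_v-J(v)|=O(j^{-2}).$$
Let $v_j$ be a point of the net within $1/q_j$ of $w^*$. By Lemma 3 and (3), $|J(v_j)-J^*|=O(j^{-2})$. Comparing the scores of $w_j$ and $v_j$, we obtain
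$$J(w_j)+\omega^\top w_j/j\ \ge\ J^*+\omega^\top w^*/j-O(j^{-2}).$$
As $\mathbb W$ is bounded, $J(w_j)\to J^*$. As $J(w_j)\le J^*$, we also have $\omega^\top w_j\ge\omega^\top w^*-O(1/j)$. Every limit point of $(w_j)$ therefore lies in $\mathbb W^*$ and maximizes $\omega^\top w$ there, so it equals $w^*$. ∎

**Remark 1.** The proof uses (A4) only to ensure that every pair occurs infinitely often. It applies to any history-dependent behaviour with that property.

For the finite-sample result we count memory in *words* of $O\big(\ln(|\mathbb S||\mathbb A|)+k_2\ln\frac{\Gamma}{\epsilon\delta}\big)$ bits.

**Theorem 2.** *Let (A1)–(A5) hold, let $\epsilon,\delta\in(0,\frac12]$, and put $\Xi=\big(\Gamma\ln\frac2{\epsilon\delta}\big)^{ck_2}$. In each of the following cases, with probability at least $1-\delta$, Algorithm 3 reads at most $n$ transitions and returns $\hat w\in\mathbb W$ with $J(\hat w)\ge J^*-\epsilon$.*

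*(i) If (A6) holds, then for every $m\ge1$ version (i) uses $O(m)+\Xi$ words, and*
$$n=\Xi\Big(t_{\rm hit}+\frac\kappa{\epsilon^2}+\frac{t_{\rm hit}}{m\epsilon^2}\Big).$$

*(ii) Without (A6), version (ii) uses $\Xi\epsilon^{-2}$ words, and $n=\Xi\,(t_{\rm hit}+\kappa\epsilon^{-2})$.*

*Proof.* With probability at least $1-\delta/2$, Lemma 4(a) holds at every node, and Lemma 4(b) holds at every node for $x=\hat x_v$ and for all $x=x_w$ with $w\in\mathbb W_\Delta$. We work on this event.

By Lemma 3 and (A5), $J$ changes by at most $\Gamma^{c_0+1}\Delta\le\epsilon/2$ between points of $\mathbb B$ at sup-distance at most $\Delta$. It therefore suffices to prove that $|\tilde J-J|\le\epsilon/4$ on $\mathbb W_\Delta$.

In case (i), (A5) gives $|\hat J_v-J(v)|\le(1+\Gamma)\eta+\Gamma\eta\le3\Gamma\eta$. By Lemma 3 and (A6), $J$ extends holomorphically to $\mathbb B_\varrho$ and is bounded there by $2\Gamma$. By Lemma 5,
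$$|\tilde J(w)-J(w)|\le3\Gamma\Lambda\eta+\eta\le\epsilon/4.$$

In case (ii), apply Lemma 5 to $\zeta\mapsto u^\top x_\zeta$ for real unit vectors $u$. This gives $\|\tilde x(w)-x_w\|\le2\Lambda\eta<1/\Gamma$. By (A5) and Lemma 4(b), for every node $v$,
$$|\hat F_v(\tilde x(w))-F(v,x_w)|\le2\Gamma\Lambda\eta+2\Gamma\eta.$$
For fixed $w$, the function $\zeta\mapsto F(\zeta,x_w)$ is a linear function of $\nu_\zeta$. It is thus holomorphic and bounded by $2\Gamma$, with no analyticity of $L$ needed. Its value at $\zeta=w$ is $J(w)$. Lemma 5 now gives
$$|\tilde J(w)-J(w)|\le\Lambda(2\Gamma\Lambda\eta+2\Gamma\eta)+\eta\le5\Gamma\Lambda^2\eta=\epsilon/4.$$

It remains to count the resources. The algorithm runs $3H\Lambda K/m'$ rounds, and $K\le2K_0$. By Lemma 2, with probability at least $1-\delta/2$ it reads at most
$$3H\Lambda\Big(8\kappa K_0+2t_{\rm hit}\frac K{m'}\ln\frac{4K_0}\delta\Big)$$
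transitions. In case (i), $K/m'\le1+K_0/m$. In case (ii), $K/m'=1$. The quantities $H$, $\Lambda$, $\epsilon^2K_0$ and $\ln(4K_0/\delta)$ are each at most $\big(\Gamma\ln\frac2{\epsilon\delta}\big)^{ck_2}$. This gives both values of $n$.

Besides the registers of Predict, version (i) stores $\Lambda$ numbers, and version (ii) stores $\Lambda(K+k_1)$ numbers and states. Round as in Lemma 4. Also truncate the entries of $\hat x$ at $\pm2\Gamma^3$ and the stored values of $L$ at $\pm\Gamma$, which changes nothing on the event above. Every register then fits in one word. ∎

## 4 Data Efficiency

We now show that the tradeoff in Theorem 2(i) cannot be improved.

An *$M$-bit algorithm* keeps a string in $\{0,1\}^M$, where $M\ge1$. The next string is an arbitrary function of the current string, the current transition, the time and a random seed of unlimited length. After $n$ transitions, the output is a function of the string and the seed. Computation is unrestricted.

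We need one published inequality, which we state for the case of two messages.

**Lemma 6** (Hadar, Liu, Polyanskiy and Shayevitz [12, inequality (10)]). *Let $\tau$ be uniform on $\{\pm1\}^N$. Given $\tau$, let $z_1,\dots,z_N$ be independent signs with means $\rho\tau_1,\dots,\rho\tau_N$. Let $U$ be a randomized function of $\tau$, and let $U'$ be a randomized function of $(U,z)$, with independent randomizations. Let $P^\rho$ be the law of $(\tau,U,U')$, and let $P^0$ be its law for the same two functions when $\rho=0$. Then*
$$\mathrm{KL}(P^\rho\|P^0)\le\rho^2\,\mathsf I(U,U';\tau,z)\le\rho^2\,\mathsf H(U,U').$$

**Theorem 3.** *Let $N\ge200$ and $\ell\ge2$ be integers. Put $d=\lceil6\ln N\rceil$, and let $0<\epsilon\le1/(10d(d+1))$. There is a family of problems, differing only in their transition kernels, with the following properties.*

*(a) They have $|\mathbb S|=2N(d+1)$, $|\mathbb A|=2$, $k_1=k_2=1$ and $L(s,y)=y$. They satisfy (A1)–(A6) with $\Gamma=d+1$. For uniform $\nu_0$, they have $\kappa\le\bar\kappa:=4\ell$ and $t_{\rm hit}\le\bar t:=4\ell|\mathbb S|$.*

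*(b) If an $M$-bit algorithm returns an $\epsilon$-optimal point with probability at least $3/4$ on every member of the family, then*
$$n\ \ge\ \frac1{c\,d^5}\Big(\bar t+\frac{\bar\kappa}{\epsilon^2}+\frac{\bar t}{M\epsilon^2}\Big).$$

*Proof.* **Step 1: the family.** A state $(u,i,b)$ has a *column* $u\in\{1,\dots,N\}$, a *level* $i\in\{0,\dots,d\}$ and a sign $b$. A member of the family is specified by a sign $\theta$ and signs $\sigma_{u,i}$ for $1\le i\le d$. Put
$$\tau_u=\theta\prod_{i=1}^d\sigma_{u,i},\qquad\beta=5(d+1)\epsilon,$$
so that $d\beta\le\frac12$. The action *reset* leads to a uniformly random state. The action *go* makes the moves
$$(u,0,b)\to(u,1,\sigma_{u,1}),\qquad(u,i,b)\to(u,i+1,b\sigma_{u,i+1})\quad(1\le i<d),\qquad(u,d,b)\to(u,0,by).$$
Here the *outcome* $y$ is a fresh sign with mean $\beta\tau_u$. The reward of the last move is the sign $by$ of the new state. All other rewards are zero.

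Take $\gamma=\frac12$, $\phi\equiv1$ and $\mathbb W=\mathbb B=[0,1]$. Let $\psi(s,\text{go})=\ln d$ and $\psi(s,\text{reset})=0$, so that $\pi_w$ chooses go with probability $p_w=d^w/(1+d^w)$. The behaviour policy chooses go with probability $1/\ell$, and its path starts at a uniform state.

Resets make every chain ergodic. For $w\in[0,1]$ they have probability at least $1/(d+1)$, which gives (1) with $\Gamma=d+1$.

Under all these policies, the uniform distribution of (column, level) is invariant. Hence $(\nu_0^\top P_w^t)(s)\le2/|\mathbb S|$. From any state, the second behaviour transition has any prescribed pair with probability at least $1/(2\ell|\mathbb S|)$. This number also bounds $\mu$ from below. The bounds on $\kappa$ and $t_{\rm hit}$ follow.

Since $\phi\equiv1$, we have $J(w)=x_w=\nu_w^\top V^w$, which is twice the average reward. Consider the stationary chain at level $d$. With probability $p_w^d$, the last $d$ actions were all go, and then $b=\prod_i\sigma_{u,i}$. Otherwise the last reset landed at a positive level, and $b$ is uniform given $u$. Therefore
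$$J(w)=\frac{2\theta\beta\,p_w^{d+1}}{d+1}=10\,\theta\epsilon\,p_w^{d+1}.$$
In particular, (A5) and (A6) hold, which proves (a).

Since $p_1^{d+1}\ge\frac14$ and $p_0^{d+1}=2^{-d-1}$, the range of $J$ has length greater than $2\epsilon$. The $\epsilon$-optimal sets for $\theta=1$ and $\theta=-1$ are thus disjoint, and they do not depend on $\sigma$. Draw $\sigma$ uniformly, and let $\mathbb P_\theta$ be the resulting law. For a successful algorithm, the laws of the output under $\mathbb P_1$ and $\mathbb P_{-1}$ are at total variation distance at least $\frac12$.

**Step 2: blocks.** Let $\Omega$ consist of the initial state, all the actions, the states entered on resets, and the seed. It is independent of $\sigma$, its law does not depend on $\theta$, and it determines the column and level at all times.

Cut the path into blocks of $\ell N$ transitions. For a given block, let $T_u$ be the number of go moves in column $u$. Call the block *good* if $T_u<d$ for all $u$, and *bad* otherwise. This is determined by $\Omega$.

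The resets divide the path, from the start of the block onwards, into independent runs. Each run has a uniform column and a geometric number $T$ of go moves, with
$$\mathbb E(3/2)^T=\frac{1-1/\ell}{1-3/(2\ell)}\le1+\frac2\ell.$$
The block meets at most $\ell N$ runs. Hence $\mathbb E(3/2)^{T_u}\le(1+2/(\ell N))^{\ell N}\le e^2$. Our choice of $d$ gives $e^2(2/3)^d\le N^{-2}$. The function $t(2/3)^t$ decreases for $t\ge3$, and on a bad block $\sum_uT_u\le N\sum_uT_uI_{\{T_u\ge d\}}$. It follows that
$$\mathbb P(\text{bad})\le\frac1N,\qquad\mathbb E\Big[I_{\text{bad}}\sum_uT_u\Big]\le N^2d\,e^2(2/3)^d\le d.\tag{5}$$

In a good block, each column has a sign $\sigma_{u,i}$ that no go move uses. Choose one such sign per column, as a function of $\Omega$, and let $\sigma'$ list all the other signs. Two facts hold for a good block.

- Given $(\Omega,\sigma')$, the vector $\tau$ is uniform on $\{\pm1\}^N$, for either value of $\theta$.
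- The transitions of the block are determined by $(\Omega,\sigma')$, the sign of its first state, and a table of $d$ fresh outcomes for each column.

**Step 3: two bounds that hold for every memory.** Suppose that $n\le\ell N$. If the first block is good, the two facts show that the data have the same law under $\mathbb P_1$ and $\mathbb P_{-1}$. By (5), the total variation distance is at most $1/N$, which is a contradiction. Thus
$$n>\ell N.\tag{6}$$

The relative entropy between signs with means $\beta$ and $-\beta$ is $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. The expected number of outcomes in $n$ transitions is at most $n/\ell$. Conditioning on $(\Omega,\sigma)$ bounds the relative entropy between the two laws of the data by $3\beta^2n/\ell$. By Pinsker's inequality,
$$n\ge\frac{\ell}{6\beta^2}.\tag{7}$$

**Step 4: the memory bound.** Define an auxiliary law $\mathbb Q$ as follows. It agrees with $\mathbb P_\theta$, except that in each block the outcomes are generated from a fresh uniform vector in place of $\tau$. This law does not depend on $\theta$.

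Pad the last block with transitions that the algorithm ignores. By (6), the number of blocks is $n_b\le2n/(\ell N)$. Let $Y_j$ consist of the memory and the sign of the current state at the end of block $j$. It takes at most $2^{M+1}$ values, and $Y_0$ is a function of $\Omega$.

Given $(\Omega,\sigma)$, the sequence $(Y_j)$ is Markov under both $\mathbb P_\theta$ and $\mathbb Q$. By the chain rule, the relative entropy between the two laws of $(\Omega,\sigma,Y_1,\dots,Y_{n_b})$ is $\sum_j\mathbb E_{\mathbb P_\theta}D_j$, where
$$D_j=\mathrm{KL}\Big(\mathbb P_\theta(Y_j\in\cdot\mid\Omega,\sigma,Y_{j-1})\ \Big\|\ \mathbb Q(Y_j\in\cdot\mid\Omega,\sigma,Y_{j-1})\Big).$$

For a bad block, we compare the laws of all its outcomes. Data processing and convexity give $D_j\le3\beta^2\sum_uT_u$. By (5), this case contributes at most $3d\beta^2$ to $\mathbb E D_j$.

For a good block, we first replace each column's table by a single sign. Let $f_\pm$ be the law of $d$ independent signs with mean $\pm\beta$, and put $\rho=d\beta$. For every $y\in\{\pm1\}^d$,
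$$\frac{|f_+(y)-f_-(y)|}{f_+(y)+f_-(y)}\le\tanh(d\operatorname{artanh}\beta)\le\rho.$$
Consequently, for $z=\pm1$,
$$k(y|z)=\frac{f_+(y)+f_-(y)}2+\frac z\rho\cdot\frac{f_+(y)-f_-(y)}2$$
is a probability distribution. If $z_u$ has mean $\rho\tau_u$, a draw from $k(\cdot|z_u)$ has law $f_{\tau_u}$. If $z_u$ is uniform, the draw has law $(f_++f_-)/2$. So we may generate the tables from signs $z_1,\dots,z_N$ through the same kernel under both laws. Under $\mathbb P_\theta$ these signs have means $\rho\tau_u$, and under $\mathbb Q$ they are uniform and independent of the past.

Now condition on $(\Omega,\sigma')$. Then $\tau$ is uniform, and it determines the rest of $\sigma$. Under $\mathbb P_\theta$, the variable $U=Y_{j-1}$ is a randomized function of $\tau$, and is independent of $z$ given $\tau$. By the second fact in Step 2, $U'=Y_j$ is a randomized function of $(U,z)$. The conditional expectation of $D_j$ is exactly the left side of Lemma 6. It is therefore at most $2\rho^2(M+1)\ln2$.

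Combining the two cases, we get
$$\mathbb E_{\mathbb P_\theta}D_j\le2d^2\beta^2(M+1)+3d\beta^2\le3d^2\beta^2(M+1).$$
The output is a function of $(\Omega,Y_{n_b})$. By Step 1 and the triangle inequality, for some $\theta$ its laws under $\mathbb P_\theta$ and $\mathbb Q$ are at total variation distance at least $\frac14$. Pinsker's inequality gives $\frac18\le3n_bd^2\beta^2(M+1)$. Hence
$$n\ge\frac{\ell N}{48\,d^2\beta^2(M+1)}.\tag{8}$$

Finally, substitute $\ell N=\bar t/(8(d+1))$, $\ell=\bar\kappa/4$ and $\beta=5(d+1)\epsilon$ in (6), (7) and (8), and average the three bounds. This proves (b). ∎

**Corollary 1.** *Consider all problems with the parameters listed in Theorem 3(a). If $M$ exceeds a fixed power of $\ln(|\mathbb S|/\epsilon)$, the least number of transitions with which an $M$-bit algorithm solves each of them to accuracy $\epsilon$, with probability at least $3/4$, is*
$$\bar t+\frac{\bar\kappa}{\epsilon^2}+\frac{\bar t}{M\epsilon^2},$$
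*up to factors polynomial in $\ln(|\mathbb S|/\epsilon)$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, take $\delta=\frac14$ in Theorem 2(i), and stop after the stated number of transitions. Both $\Xi$ and the word length are polynomial in $\ln(|\mathbb S|/\epsilon)$, so we may take $m$ equal to $M$ divided by such a factor. ∎

**Remark 2.** For $\ell=2$, the behaviour policy in Theorem 3 is the uniform policy $\pi_0$. Its chain mixes in constant time, and its stationary distribution is within a factor $2$ of uniform. Even in this favourable case, the sample complexity is
$$\widetilde\Theta\Big(|\mathbb S|+\frac1{\epsilon^2}+\frac{|\mathbb S|}{M\epsilon^2}\Big).$$
Thus $\widetilde\Theta(\min\{|\mathbb S|,\epsilon^{-2}\})$ bits are necessary and sufficient to match an algorithm with unlimited memory.

## 5 Conclusion

A single behaviour path suffices to find a global optimum of the true control objective, in one pass and with $O(k_1^2+k_2)$ registers. For analytic performance functions, the number of transitions needed with a given memory is determined up to logarithmic factors in the worst case, when $k_2$ is fixed and $\Gamma$ is polylogarithmic.

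Three limitations remain. Our searches replace the cross entropy recursion and take time exponential in $k_2$, and we do not claim that the dependence of $\Xi$ on $k_2$ and $\Gamma$ is optimal. For Lipschitz performance functions we attain only the large-memory end of the tradeoff. The lower bound does not cover algorithms that may reread the path without charge.
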